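# Exact Orthogonal Estimation at the Cost of a Hadamard Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal Monte Carlo estimators, including those for sliced and projected Wasserstein distances, are analysed with Haar-distributed matrices but often run with fast approximations. We show that speed does not require approximation. For all $k\le d$ there is a random $d\times d$ orthogonal matrix, always a product of $O(k\log(2k)\,d\log d)$ plane rotations and reflections, under which any $k$ vectors have *exactly* the same joint law as under a Haar matrix. This count is optimal for fixed $k$, and optimal up to logarithmic factors for all $k$. The case $k=2$ gives a fast orthogonal estimator with exactly the mean and variance of the Haar estimator, for every integrand.

## 1 INTRODUCTION

Many quantities in machine learning are averages over directions in $\mathbb R^d$, and sampling the directions orthogonally often reduces Monte Carlo error. Rowland et al. (2019) studied this effect for the sliced Wasserstein distance and for their projected Wasserstein distance. Their theory concerns Haar-distributed frames, which cost $O(d^2)$ to apply to a vector. For speed they turn to Hadamard–Rademacher matrices, to which that theory does not apply. The same substitution is made in kernel approximation (Yu et al., 2016) and in quantisation.

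Earlier work bounds the error of such substitutions. A few Hadamard–Rademacher blocks make a bounded number of output coordinates approximately Gaussian (Zilca and Mendelson, 2026; Ben-Basat et al., 2026). Kac's walk mixes on the sphere in $O(d\log d)$ steps (Pillai and Smith, 2017), and mixes rapidly on $k$-frames in Wasserstein distance (Pillai et al., 2026). Closest to this paper, Chen et al. (2026) bring complex $k$-frames within total variation $\delta$ of uniform using $O(d(k+\log d)\log(d/\delta))$ rotations. All of these results leave a positive error.

We show that the error can be zero. Our starting point is that the variance analysis of Rowland et al. involves only the bivariate marginals of the frame. This suggests looking for an orthogonal counterpart of $k$-wise independent hashing. Over finite fields, fast linear maps with exactly uniform output are known (Druk and Ishai, 2014). On the sphere, exactness imposes constraints in every polynomial degree, and one circuit of bounded size must meet them all. Our contributions are as follows.

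- In Section 2, we show that no number of Hadamard–Rademacher blocks gives a relative-error guarantee for the projected Wasserstein distance.
- In Section 3, we state the main result, the existence of fast, exactly $k$-wise Haar matrices. We also give lower bounds, a sampler, and the consequences for estimation.
- In Section 4, we build a small circuit whose Fourier coefficients decay in every degree, and reweight it to make them vanish.

Proofs are in the Appendix. Throughout, $c,C>0$ are absolute constants that may change between occurrences.

## 2 ORTHOGONAL ESTIMATION AND ITS COST

Let $\eta=\frac1M\sum_m\delta_{x_m}$ and $\mu=\frac1M\sum_m\delta_{y_m}$. For $v\in S^{d-1}$, let $\sigma_v$ match the atoms in the order of their projections onto $v$. The quantities $\mathrm{SW}_p^p(\eta,\mu)$ and $\mathrm{PW}_p^p(\eta,\mu)$ are the spherical averages of

$$F_{\rm SW}(v)=\frac1M\sum_m|\langle v,x_m-y_{\sigma_v(m)}\rangle|^p,\qquad F_{\rm PW}(v)=\frac1M\sum_m\|x_m-y_{\sigma_v(m)}\|^p .$$

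For an integrand $F$, a random $Q\in O(d)$ and $N\le d$, the *orthogonal estimator* is $\hat F(Q)=\frac1N\sum_{n\le N}F(Qe_n)$.

**Definition 2.1 (Gates).** A *gate* is an orthogonal matrix that changes at most two coordinates.

A gate is applied in place in constant time. A signed permutation takes $O(d)$ gates. When $d$ is a power of two, the normalised Walsh–Hadamard matrix $H$ takes $O(d\log d)$ gates.

A Hadamard–Rademacher matrix is a product of a fixed number of blocks $HD$, where $D$ is a random diagonal sign matrix. It takes finitely many values. This matters because $\mathrm{PW}_p^p$ can be dominated by a very small set of directions.

**Proposition 2.2.** Let $d\ge2$ and $p>1$, and suppose $Q$ takes finitely many values. For every $\delta>0$ there are distinct two-atom measures $\eta,\mu$ with $\hat F_{\rm PW}(Q)\le\delta\,\mathrm{PW}_p^p(\eta,\mu)$ almost surely.

## 3 $k$-WISE HAAR MATRICES

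**Definition 3.1.** A random $Q\in O(d)$ is *$k$-wise Haar* if, for every $X\in\mathbb R^{d\times k}$, the matrix $QX$ has the same law as $UX$ with $U$ Haar-distributed.

### 3.1 Existence and optimality

**Theorem 3.2.** For all $d\ge2$ and $1\le k\le d$, there is a $k$-wise Haar matrix that is always a product of at most $Ck\log(2k)\,d\log d$ gates.

**Proposition 3.3.** The expected number of gates in any $k$-wise Haar matrix is at least
$$\max\Big\{\tfrac d2\log_2\tfrac{d+2}3,\ kd-\tfrac{k(k+1)}2\Big\}.$$

For fixed $k$, the optimal number of gates is therefore $\Theta(d\log d)$.

The law in Theorem 3.2 can also be sampled quickly. We work with exact real numbers, and charge unit cost for arithmetic, elementary functions and uniform variates.

**Theorem 3.4.** Let $d$ be a power of two. There is a sampler which, given a valid table depending only on $d$ and $k$, outputs the gates of a matrix as in Theorem 3.2 in expected time $O(k\log(2k)\,d\log d)$. A randomised procedure with the same expected running time produces a table that is valid with probability at least $0.99$.

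One valid table serves for all inputs and all later draws. We do not know how to certify a table efficiently. However, a product of independent orthogonal matrices is $k$-wise Haar as soon as one factor is. Using $r$ tables therefore reduces the failure probability to $100^{-r}$, at $r$ times the cost.

### 3.2 Monte Carlo estimation

**Corollary 3.5.** Let $Q$ be $k$-wise Haar and $U$ be Haar. For every $F\in L^k(S^{d-1})$, the first $k$ moments of $\hat F(Q)$ and $\hat F(U)$ agree.

With $k=2$, every statement about the bias or mean squared error of Haar orthogonal estimation holds unchanged for the fast matrix. No regularity of $F$ is needed.

**Algorithm 1: Fast orthogonal sliced Wasserstein estimation**

1. Draw a 2-wise Haar matrix $Q$ using Theorem 3.4.
2. Compute $Q^\top x_m$ and $Q^\top y_m$ for all $m$.
3. For each coordinate, sort both lists and compute their one-dimensional $\mathrm W_p^p$.
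4. Return the average of these $d$ values.

The expected cost is $O(Md\log(Md))$, compared with $O(d^3+Md^2+Md\log M)$ for Gram–Schmidt sampling and dense projection. Step 3 also yields the $d$ matchings needed for the projected distance.

### 3.3 Independent directions

The same speed is available for independent sampling.

**Corollary 3.6.** There is a random $d\times d$ matrix $G$, applicable in $O(k\log(2k)\,d\log d)$ operations, such that for every $X\in\mathbb R^{d\times k}$, each of $GX$ and $G^\top X$ has the law it would have if $G$ had i.i.d. standard Gaussian entries. In particular, the rows of $G$ are $k$-wise independent standard Gaussian vectors.

More generally, any guarantee proved from the laws of $k$-tuples transfers from Haar matrices with the same constants. Examples are collision probabilities in rotation-based hashing, unbiasedness of rotation-based quantisers, and Johnson–Lindenstrauss bounds (compare Jain et al., 2020).

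## 4 CONSTRUCTION AND ANALYSIS

In this section $d$ is a power of two exceeding a large absolute constant $d_0$, and $2k<d$.

### 4.1 From Fourier decay to exactness

A *null frame* is a Hermitian-orthonormal family $z_1,\dots,z_k\in\mathbb C^d$ with $z_i^\top z_j=0$ for all $i,j$. Let $\lambda$ be a partition of $\ell$ with at most $k$ rows and column lengths $c_1,c_2,\dots$. The corresponding *coherent state* is the unit tensor
$$v=\bigotimes_i(z_1\wedge\dots\wedge z_{c_i})\in(\mathbb C^d)^{\otimes\ell}.$$
Let $V_\lambda$ be the span of these states, and $\pi_\lambda$ the action of $O(d)$ on it.

We use the following classical facts (Kashiwara and Vergne, 1978; Goodman and Wallach, 2009). The $V_\lambda$ are irreducible, pairwise inequivalent and defined over $\mathbb R$. They are exactly the irreducible representations occurring in polynomials on $\mathbb R^{d\times k}$, or equivalently those with a nonzero $O(d-k)$-fixed vector. Each $V_\lambda$ occurs in degree $\ell$, so
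$$\sum_{|\lambda|=\ell}\dim V_\lambda\le D_{\ell,k}:=\binom{kd+\ell-1}{\ell}.$$

For $Q\sim\nu$, write $\hat\nu(\lambda)=\mathbb E\,\pi_\lambda(Q)$. Polynomials determine compactly supported laws. Hence $Q$ is $k$-wise Haar if and only if $\hat\nu(\lambda)=0$ for every nonempty $\lambda$ with at most $k$ rows.

**Proposition 4.1.** Let $4k<d$ and $q\ge5$. Suppose $\|\hat\nu(\lambda)\|\le D_{\ell,2k}^{-q}$ for every nonempty $\lambda$ with at most $2k$ rows. Then $f\nu$ is a $k$-wise Haar law for some continuous $f:O(d)\to[\frac23,\frac43]$.

Alon and Lovett (2013) pass from approximate to exact uniformity for finite group actions. Here we need a correction that preserves the support, since the support determines the circuit size.

### 4.2 Spreading matrices

Let $\kappa_s(A)$ be the largest operator norm of a submatrix of $A$ with at most $s$ rows and $s$ columns. Let $b$ be the power of two in $[\log^{22}d,\,2\log^{22}d)$, and set
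$$A_1=HDH,\qquad A_2=H\,\mathrm{diag}(U_1,\dots,U_{d/b})\,H.$$
Here $D$ has independent random signs, and the $U_i$ are independent 1-wise Haar matrices in dimension $b$. They will be supplied by induction on the dimension.

**Lemma 4.2.** With probability at least $0.999$, we have $\kappa_s(A_1)\le C(s/d)^{2/5}$ for all $s\le d/\log^{20}d$, and $\kappa_s(A_2)\le C(s/d)^{2/5}$ for all larger $s$.

We also need to spread skew-symmetric matrices $\Omega$. Write $\|\Omega\|_1=\sum_{ij}|\Omega_{ij}|$. Call a perfect matching of $[d]$ *$\gamma$-good for $\Omega$* if at least $\gamma d$ of its pairs $\{i,j\}$ satisfy $|\Omega_{ij}|\ge\gamma\|\Omega\|_F/d$.

**Lemma 4.3.** There are absolute constants $\alpha,\gamma\in(0,1)$ such that the following hold.

(a) Let $A$ be a matrix $A_2$ satisfying Lemma 4.2 in dimension $d/2$. With probability at least $0.999$ we can construct $B_1,\dots,B_{16}\in O(d)$, each from $O(d)$ gates and at most two copies of $A$, such that every real skew-symmetric $\Omega$ satisfies
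$$\max_j\|B_j\Omega B_j^\top\|_1\ge\alpha d\|\Omega\|_F.$$

(b) If $\|\Omega\|_1\ge\frac\alpha2d\|\Omega\|_F$, a uniformly random perfect matching is $2\gamma$-good for $\Omega$ with probability at least $1-e^{-cd}$.

From now on $A_1$, $A_2$ and the $B_j$ are fixed and stored in the table.

### 4.3 Contracting every degree

Let $Q_{\rm low}=W_3A_2W_2A_1W_1$, with independent uniform signed permutations $W_i$. A traceless tensor of low degree that is invariant under signed permutations concentrates on index tuples with few distinct values. The spreading matrices destroy this concentration.

**Lemma 4.4.** There is an absolute $\varepsilon\in(0,\frac12)$ such that $\|\mathbb E\,\pi_\lambda(Q_{\rm low})\|\le(\ell/d)^{\ell/50}$ whenever $1\le\ell\le\varepsilon d$.

For higher degrees we use the *atomic norm* on $V_\lambda$,
$$\|u\|_{\rm at}=\inf\Big\{\sum_i|t_i|:\ u=\sum_it_iv_i,\ v_i\text{ coherent}\Big\}.$$
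It is $O(d)$-invariant. To a coherent state we attach $\rho=\sum_j\lambda_jz_jz_j^*$ and the skew-symmetric matrix $\Omega=\operatorname{Im}\rho$, which has rank at most $2k$.

A *layer* on a matching rotates each matched pair of coordinates by an independent angle. Put $E_\ell=d\log(1+\ell/(kd))$.

**Lemma 4.5.** Let $v$ be a coherent state, and let $T$ be a layer on a matching that is $\gamma$-good for its matrix $\Omega$.

(a) Suppose the angles are uniform on $[-\vartheta_0,\vartheta_0]$, where $\vartheta_0=\alpha/64$. If $\ell\ge\varepsilon d$, then $\|\mathbb E\,\pi_\lambda(T)v\|_{\rm at}\le e^{-cE_\ell}$.

(b) Suppose the angles have density proportional to $(\vartheta^2-\theta^2)^k$ on $[-\vartheta,\vartheta]$, where $\vartheta\le\gamma^2/(8\sqrt k)$. If $\ell\ge256k^3d/(\gamma\vartheta)^2$, then $\|\mathbb E\,\pi_\lambda(T)v\|_{\rm at}\le e^{-ckE_\ell}$.

The proof moves the angles into the complex plane, where rotations shrink $v$ but keep it coherent. Shrinking a vector along a complexified orbit is an idea from Kempf and Ness (1979).

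Define
$$Q_{\rm mid}=\prod_{j=1}^{16}B_j^\top T_jB_j,\qquad Q_{\rm high}=\prod_{i=1}^{R}\prod_{j=1}^{16}B_j^\top T_{ij}B_j,\qquad R=\lceil Ck\log(2k)\rceil .$$
Each $T_j$ is a layer of type (a) on a fresh random matching. Each $T_{ij}$ is a layer of type (b), with $\vartheta=\gamma^2/(64R\sqrt k)$, on a matching $\mathcal M_i$. The matchings $\mathcal M_1,\dots,\mathcal M_R$ are drawn independently and uniformly, once, and complete the table.

**Theorem 4.6.** Let $Q_*$ be the product of $Q_{\rm high}$ and $R$ independent copies of $Q_{\rm mid}Q_{\rm low}$. With probability at least $0.999$ over the $\mathcal M_i$, every nonempty $\lambda$ with at most $k$ rows satisfies
$$\|\mathbb E\,\pi_\lambda(Q_*)\|\le D_{\ell,k}^{-c}.$$

A constant number of independent copies of $Q_*$, built for $2k$ in place of $k$, therefore meets the hypothesis of Proposition 4.1.

## 5 CONCLUSION

For any fixed number of vectors, the action of a Haar matrix can be reproduced exactly with $\Theta(d\log d)$ gates. Fast orthogonal estimation therefore need not sacrifice either unbiasedness or variance.

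Our constants are large, and we make no claim of a practical speed-up. Two questions remain open: whether a valid table can be given explicitly, and whether $O(d(k+\log d))$ gates suffice for every $k$.

## References

- Ailon, N. (2013). A lower bound for Fourier transform computation in a linear model over 2×2 unitary gates using matrix entropy. *Chicago J. Theoret. Comput. Sci.*
- Alon, N. and Lovett, S. (2013). Almost k-wise vs. k-wise independent permutations, and uniformity for general group actions. *Theory of Computing* 9.
- Ben-Basat, R., Kuszmaul, W., Mitzenmacher, M., Portnoy, A. and Vargaftik, S. (2026). Quantizing with randomized Hadamard transforms: efficient heuristic now proven. arXiv:2605.06014.
- Bordenave, C. and Collins, B. (2019). Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. Math.* 190.
- Chen, Q., Qin, M., Song, F., Yao, P. and Zhao, M. (2026). Rapid mixing of parallel Kac's walk: from spheres to Stiefel manifolds. arXiv:2609.37999.
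- Devroye, L. (1986). *Non-Uniform Random Variate Generation.* Springer.
- Druk, E. and Ishai, Y. (2014). Linear-time encodable codes meeting the Gilbert–Varshamov bound and their cryptographic applications. *ITCS.*
- Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* 43.
- Goodman, R. and Wallach, N. (2009). *Symmetry, Representations, and Invariants.* Springer.
- Indyk, P. and Szarek, S. (2010). Almost-Euclidean subspaces of $\ell_1^N$ via tensor products. *RANDOM.*
- Jain, V., Pillai, N., Sah, A., Sawhney, M. and Smith, A. (2020). Fast and memory-optimal dimension reduction using Kac's walk. arXiv:2003.10069.
- Kashiwara, M. and Vergne, M. (1978). On the Segal–Shale–Weil representations and harmonic polynomials. *Invent. Math.* 44.
- Kempf, G. and Ness, L. (1979). The length of vectors in representation spaces. *Lecture Notes in Math.* 732.
- Pillai, N. and Smith, A. (2017). Kac's walk on n-sphere mixes in n log n steps. *Ann. Appl. Probab.* 27.
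- Pillai, N., Smith, A. and Vaikuntanathan, V. (2026). On the pseudo-mixing of Kac's walk. arXiv:2608.17374.
- Rowland, M., Hron, J., Tang, Y., Choromanski, K., Sarlos, T. and Weller, A. (2019). Orthogonal estimation of Wasserstein distances. *AISTATS.*
- Rudelson, M. and Vershynin, R. (2006). Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements. arXiv:math/0602559.
- Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
- Yu, F., Suresh, A., Choromanski, K., Holtmann-Rice, D. and Kumar, S. (2016). Orthogonal random features. *NIPS.*
- Zilca, T. and Mendelson, G. (2026). Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions. arXiv:2604.23418.

# APPENDIX

## 6 Proofs of results in Sections 2 and 3

We use the following *replacement principle*, which is immediate by conditioning. When a product of independent matrices acts on $k$ vectors, any Haar factor may be replaced by a $k$-wise Haar factor without changing the law of the output.

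**Proof of Proposition 2.2.** Choose a unit vector $a$ orthogonal to none of the finitely many possible directions, and a unit vector $a'$ at angle $\phi$ from $a$. Let $\eta$ and $\mu$ be uniform on $\{\pm a\}$ and $\{\pm a'\}$. For small $\phi$, every possible direction matches $a$ with $a'$, so $\hat F_{\rm PW}\le\phi^p$. A uniform direction gives the other matching with probability $\phi/\pi$, so $\mathrm{PW}_p^p\ge(\phi/\pi)\|a+a'\|^p$. Let $\phi\to0$. ∎

**Proof of Theorem 3.2.** If $d\le d_0$ or $4k\ge d$, use a Haar matrix. Hurwitz's parametrisation writes it with $d(d-1)/2$ gates, which can be sampled in expected time $O(d^2)$.

Otherwise, suppose first that $d$ is a power of two. Fix an absolute $q\ge5$, to be specified in the proof of Theorem 3.4. Let $\nu$ be the law of a product of $\lceil q/c\rceil$ independent copies of $Q_*$, built for $2k$. Proposition 4.1 gives a $k$-wise Haar law $f\nu$ on the same circuits.

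To count gates, assume inductively that in each smaller dyadic dimension $n$ there is a 1-wise Haar matrix with at most $\Lambda n\log n$ gates. Use these for the blocks $U_i$. Each factor $A_i$ or $B_j$ then has at most $Cd(\log d+\Lambda\log\log d)$ gates, so the total is at most
$$C'k\log(2k)\,d\,(\log d+\Lambda\log\log d),\tag{1}$$
where $C'$ does not depend on $\Lambda$.

Choose $d_0$ so that $C'\log\log d\le\frac12\log d$ for $d>d_0$. Then choose $\Lambda\ge2C'$ large enough to cover $d\le d_0$. For $k=1$, (1) is at most $\Lambda d\log d$, which closes the induction. For general $k$, (1) is the required bound.

Finally let $n<d<2n$, with $n$ a power of two. By the cosine–sine decomposition and invariance, a Haar matrix has the law of $K_1SK_2$. Here the factors are independent, $K_1,K_2$ are Haar in $O(n)\times O(d-n)$, and $S$ is a random product of $d-n$ gates.

Multiply on both sides by independent Haar matrices on the last $n$ coordinates. This preserves the law and absorbs the two $O(d-n)$ factors. What remains is $S$ and four $n$-dimensional Haar factors, to which we apply the replacement principle. ∎

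**Proof of Proposition 3.3.** Products of $g$ gates form finitely many smooth $g$-parameter families. The space of orthonormal $k$-frames has dimension $kd-k(k+1)/2$. Circuits with fewer gates than this therefore send a fixed frame into a null set, which proves the second bound.

For the first, we use the entropy $\mathcal H(Q)=-\sum_{ij}Q_{ij}^2\log_2Q_{ij}^2$ of Ailon (2013). A gate on rows $a,a'$ preserves $m_j=Q_{aj}^2+Q_{a'j}^2$ and changes the entropy of column $j$ by at most $m_j$. It thus changes $\mathcal H$ by at most $\sum_jm_j=2$. We have $\mathcal H(I)=0$. Each column of $Q$ is uniform on the sphere, so Jensen's inequality gives
$$\mathbb E\,\mathcal H(Q)\ge-d\log_2\mathbb E\sum_iQ_{i1}^4=d\log_2\tfrac{d+2}3.\qquad∎$$

**Proof of Corollary 3.5.** Expand $\hat F(Q)^j$ for $j\le k$. Each term involves at most $k$ columns of $Q$. ∎

**Proof of Corollary 3.6.** A Gaussian matrix has the law of $UBU'$, where the factors are independent, $U,U'$ are Haar, and $B$ is bidiagonal with $\chi$-distributed entries (Dumitriu and Edelman, 2002). Replace $U$ and $U'$ using Theorem 3.2. The Fourier criterion of Section 4.1 shows that transposes of $k$-wise Haar matrices are $k$-wise Haar, which gives the claim for $G^\top$. ∎

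Theorem 3.4 is proved in Section 7.5.

## 7 Proofs of results in Section 4

### 7.1 Reweighting

**Proof of Proposition 4.1.** Let $\mathcal A$ be the Fourier algebra of $O(d)$. It consists of the functions $\varphi(g)=\sum_\pi\operatorname{tr}(\varphi_\pi\pi(g))$, summed over irreducible representations, and its norm is the sum of the nuclear norms of the $\varphi_\pi$. It is a Banach algebra under pointwise multiplication, and $\|\varphi\|_\infty\le\|\varphi\|_{\mathcal A}$.

Let $\mathcal A_k$ be the subspace involving only partitions with at most $k$ rows. The projection $P$ onto $\mathcal A_k$ is a contraction, preserves real functions, and is symmetric under Haar integration. A tensor product of polynomials on $\mathbb R^{d\times k}$ is a polynomial on $\mathbb R^{d\times2k}$, so $\mathcal A_k\mathcal A_k\subset\mathcal A_{2k}$.

For $\ell\ge1$, sum over partitions of $\ell$ with at most $2k$ rows to define the real function
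$$h_\ell(g)=\sum_\lambda\dim V_\lambda\,\operatorname{tr}\big(\hat\nu(\lambda)^*\pi_\lambda(g)\big).$$
Since $D_{\ell,2k}\ge\max(4,\ell+1)$,
$$\|h_\ell\|_{\mathcal A}\le a_\ell:=D_{\ell,2k}^{2-q}\le\frac1{4\ell(\ell+1)}.\tag{2}$$
Thus $h=\sum_\ell h_\ell$ has norm at most $\frac14$. Schur orthogonality gives $\int\varphi\,d\nu=\int\varphi(1+h)\,dg$ for all $\varphi\in\mathcal A_{2k}$.

Put $f_0=1$, $f_{n+1}=-P(hf_n)$ and $f=\sum_nf_n\in\mathcal A_k$. Then $\|f-1\|_\infty\le\frac13$ and $P(f(1+h))=1$. For $\varphi\in\mathcal A_k$ we have $\varphi f\in\mathcal A_{2k}$, so
$$\int\varphi f\,d\nu=\int\varphi f(1+h)\,dg=\int\varphi\,P(f(1+h))\,dg=\int\varphi\,dg .$$
Hence $f\nu$ is a probability measure whose required Fourier coefficients vanish. ∎

### 7.2 Spreading

**Proof of Lemma 4.2.** Lemma 3.5 of Rudelson and Vershynin (2006) states the following. For $x_1,\dots,x_d\in[-1,1]^d$, independent signs $\epsilon_i$ and $r\ge2$,
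$$\mathbb E\max_{|S|\le r}\Big\|\sum_i\epsilon_i(x_ix_i^\top)_{SS}\Big\|\le C\sqrt r\log r\log d\,\max_{|S|\le r}\Big\|\sum_i(x_ix_i^\top)_{SS}\Big\|^{1/2}.$$
Taking the rows of $\sqrt dH$ and $r=2s$ gives $\mathbb E\kappa_s(A_1)\le C\sqrt{s/d}\log^2d$. We will prove
$$\mathbb E\kappa_s(A_2)\le C\sqrt{(s/d)\log(ed/s)}+C(\log d)/\sqrt b.\tag{3}$$
Given these bounds, the expected sum of $\kappa_s/(s/d)^{2/5}$ over dyadic $s$ in the respective ranges is $O(1)$. Markov's inequality and monotonicity in $s$ then prove the lemma.

*Step 1: Gaussian comparison.* Let $K$ be the image under $H$ of the $s$-sparse unit vectors, and split vectors into $m=d/b$ blocks. Then $\kappa_s(A_2)=\sup_{x,y\in K}X_{x,y}$, where $X_{x,y}=\sum_i\langle y_i,U_ix_i\rangle$.

For unit vectors $u,u'$, the variable $\langle u',U_iu\rangle$ is centred with subgaussian norm at most $C/\sqrt b$. Applying this to the singular value decomposition of each rank-two difference, and using independence,
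$$\|X_{x,y}-X_{x',y'}\|_{\psi_2}^2\le\frac Cb\sum_i\|x_i\otimes y_i-x_i'\otimes y_i'\|^2 .$$

Any four vectors satisfy
$$\|x\otimes y-x'\otimes y'\|^2\le\big\|\|y\|x-\|y'\|x'\big\|^2+\big\|\|x\|y-\|x'\|y'\big\|^2.$$
Indeed, let $a=\|x\|\|y\|$ and $a'=\|x'\|\|y'\|$, and let $t,t'$ be the cosines of the angles between $x,x'$ and between $y,y'$. The right side minus the left is $(a-a')^2+2aa'(1-t)(1-t')$.

The subgaussian increments of $X$ are therefore at most $C/\sqrt b$ times the $L^2$ increments of
$$\sum_i\big(\|y_i\|\langle g_i,x_i\rangle+\|x_i\|\langle g_i',y_i\rangle\big),$$
where the $g_i,g_i'$ are independent standard Gaussian vectors. Talagrand's comparison theorem (Vershynin, 2018, Section 8.6) says that such a domination passes to expected suprema, up to an absolute constant. Thus
$$\mathbb E\kappa_s(A_2)\le\frac C{\sqrt b}\,\mathbb E\sup_{\|w\|\le1}\Big\|\sum_iw_iY_i\Big\|_{(s)}.\tag{4}$$
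Here $Y_i$ is $H$ applied to $g_i$ placed in block $i$, and $\|\cdot\|_{(s)}$ is the Euclidean norm of the $s$ entries of largest modulus. Every coordinate of $Y_i$ has variance $b/d$.

*Step 2: Discretisation.* Rank the entries of $w$ by decreasing modulus. Let $I_0$ contain rank $1$, and let $I_j$ contain the ranks in $(2^{j-1},2^j]$, for $1\le j\le\log_2m$. Let $\beta_j$ be $\max_{I_j}|w_i|$, rounded up to a multiple of $1/m$.

Comparing each group with the preceding one gives $\sum_j|I_j|\max_{I_j}w_i^2\le3$, so $\sum_j|I_j|\beta_j^2\le9$. By convexity, it suffices in (4) to consider vectors $w$ of norm at most $3$ with entries $\pm\beta_j$ on $I_j$. The groups $I_0,\dots,I_j$ and their entries can be chosen in at most $d^{3\cdot2^j}$ ways.

*Step 3: Chaining.* Put $\tau^2=18(b/d)\log(d/s)$ and $\Delta(z)=\operatorname{dist}(z,[-\tau,\tau]^d)$, so that $\|z\|_{(s)}\le\tau\sqrt s+\Delta(z)$. For a standard Gaussian $\xi\in\mathbb R^d$, define
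$$\Psi(z,t)=\Big(\mathbb E_\xi\,\Delta\big(z+\sqrt{tb/d}\,\xi\big)^2\Big)^{1/2}.$$
This function is 1-Lipschitz in $z$, and is at least $\Delta(z)$ by convexity. The bound $\mathbb E(|\xi_1|-a)_+^2\le e^{-a^2/2}$ gives $\Psi(0,9)\le3\sqrt{bs/d}$.

Fix a discretised $w$ and set
$$\Psi_j=\Psi\Big(\sum w_iY_i,\ 9-\sum w_i^2\Big),$$
with both sums over $I_0\cup\dots\cup I_j$. Let $\Psi_{-1}=\Psi(0,9)$.

The function $\Delta^2$ is a sum of functions of single coordinates, so its Gaussian expectation depends only on coordinate means and variances. Consequently, given the earlier groups, $\Psi_j^2$ has conditional mean $\Psi_{j-1}^2$. Also, $\Psi_j$ is $\beta_j$-Lipschitz in $(g_i)_{i\in I_j}$.

For $t\ge4$, Gaussian concentration and a union bound show that, except with probability $2e^{-t^2/4}$,
$$\Psi_j\le\Psi_{j-1}+t\beta_j2^{j/2}\sqrt{\log d}\quad\text{for all $j$ and all discretised $w$}.$$
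By Cauchy–Schwarz, $\sum_j\beta_j2^{j/2}\le C\sqrt{\log d}$. The expectation on the right of (4) is therefore at most $\tau\sqrt s+3\sqrt{bs/d}+C\log d$. This proves (3). ∎

**Proof of Lemma 4.3.** (a) Let $n=d/2$, and let $P_1,P_2$ be independent uniform $n\times n$ permutation matrices. Consider the map $Z\mapsto\sum_i(P_iZP_i^\top+P_i^\top ZP_i)$ on the orthogonal complement of the identity and the all-ones matrix. By Bordenave and Collins (2019), its norm tends in probability to $2\sqrt3$. So, with probability at least $0.999$, the norm is at most $3.5$. In that case every skew-symmetric $Z$ satisfies
$$\max_i\|P_iZP_i^\top-Z\|_F\ge\tfrac12\|Z\|_F.\tag{5}$$

Consider four orthogonal matrices $S$: the identity, and
$$\frac1{\sqrt2}\begin{pmatrix}I&P\\ I&-P\end{pmatrix},\qquad P\in\{I,P_1,P_2\}.$$
For the latter, the upper right block of $S\Omega S^\top$ is $\frac12(\Omega_{11}-P\Omega_{22}P^\top+P\Omega_{21}-\Omega_{12}P^\top)$.

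Let $t$ be the largest Frobenius norm among the four upper right blocks. Then $\|\Omega_{12}\|_F\le t$, and $\|\Omega_{11}-P\Omega_{22}P^\top\|_F\le4t$ for each $P$. Inequality (5) gives $\|\Omega_{22}\|_F\le16t$, and then $\|\Omega_{11}\|_F\le20t$. Hence $t\ge\|\Omega\|_F/26$.

Next take $s=\lceil cn\rceil$, with $c$ small enough that $\kappa_s(A)\le\frac12$. Deleting the $s$ largest entries of a vector $x$ leaves norm at most $\|x\|_1/\sqrt s$. For unit $x$ and $y=Ax$, it follows that
$$1=\langle y,Ax\rangle\le\tfrac12+(\|x\|_1+\|y\|_1)/\sqrt s.$$
So the stacked matrix $\Gamma=\binom IA$ satisfies $\|\Gamma x\|_1\ge\frac12\sqrt s\|x\|$.

We tensorise as in Indyk and Szarek (2010). Apply the last bound to columns, then Minkowski's inequality, and then the bound to rows. For every $n\times n$ matrix $Z$ this gives
$$\|\Gamma Z\Gamma^\top\|_1\ge\frac{\sqrt s}2\sum_j\|(Z\Gamma^\top)_{\cdot j}\|\ge\frac{\sqrt s}2\Big(\sum_i\|(Z\Gamma^\top)_{i\cdot}\|_1^2\Big)^{1/2}\ge\frac s4\|Z\|_F .$$
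Take $Z$ to be the large upper right block found above. The sixteen matrices $\mathrm{diag}(A^i,A^j)S$, with $i,j\in\{0,1\}$, then have the required property.

(b) Normalise $\|\Omega\|_F=1$. Entries of modulus below $\alpha/(4d)$ contribute at most $\alpha d/4$ to $\|\Omega\|_1$. By Cauchy–Schwarz, the remaining entries form a graph with at least $\beta d^2$ edges, where $\beta=\alpha^2/32$.

Generate the matching one uniform pair at a time. During the first $\lfloor\beta d/4\rfloor$ steps, at least $\beta d^2/2$ of these edges remain available. Each such step therefore selects one with conditional probability at least $\beta$. Chernoff's bound proves the claim for small enough $\gamma$. ∎

### 7.3 Low degrees

**Proof of Lemma 4.4.** Let $C_{ab}$ contract tensor positions $a$ and $b$, and let $F_{ab}$ swap them. Every $C_{ab}$ vanishes on $V_\lambda$, because the frames are null.

We first record an operator bound on $(\mathbb C^r)^{\otimes\ell}$, for $r\le\ell$. Let $L_{ij}$ be the sum over positions of $e_ie_j^\top-e_je_i^\top$. Expanding gives
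$$0\preceq\sum_{i<j}L_{ij}^*L_{ij}=\ell(r-1)I+2\sum_{a<b}(F_{ab}-C_{ab}^*C_{ab}),$$
and hence
$$\sum_{a<b}C_{ab}^*C_{ab}\preceq\ell^2I.\tag{6}$$

Let $u\in V_\lambda$ be a unit tensor invariant under signed permutations. Its entry at an index tuple depends only on which indices are equal, and vanishes unless each value occurs an even number of times. Let $u_S$ be the restriction of $u$ to tuples whose set of values is exactly $S$. Put $m_r=\sum_{|S|=r}\|u_S\|^2$.

Fix $a<b$, and fix indices $\mathbf i$ in the other positions, with value set $S$ of size $r-1$. Since $C_{ab}u=0$,
$$\sum_{j\notin S}u(\mathbf i,j,j)=-(C_{ab}u_S)(\mathbf i).$$
The $d-r+1$ terms on the left are equal. Take squared moduli, sum over $a,b,\mathbf i$, and use (6). We obtain
$$(d-r+1)\sum_{\mathbf j\text{ with }r\text{ values}}n(\mathbf j)\,|u(\mathbf j)|^2\le\ell^2m_{r-1},$$
where $n(\mathbf j)$ counts the values occurring exactly twice in $\mathbf j$.

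On the support of $u$, all other values occur at least four times, so $n(\mathbf j)\ge2r-\ell/2$. For $r>0.3\ell$, it follows that $m_r\le(20\ell/d)\,m_{r-1}$. With $s=0.35\ell$ and $\varepsilon\le1/40$, iteration gives
$$\sum_{r>s}m_r\le2(20\ell/d)^{\ell/20}.$$

Choose $A\in\{A_1,A_2\}$ with $\kappa_\ell(A)\le C(\ell/d)^{2/5}$, and let $u'$ be another invariant unit tensor in $V_\lambda$. Then
$$|\langle u'_{S'},A^{\otimes\ell}u_S\rangle|\le\kappa_\ell(A)^\ell\,\|u'_{S'}\|\|u_S\|.$$
There are at most $(ed/s)^s$ sets of size at most $s$. By Cauchy–Schwarz,
$$|\langle u',A^{\otimes\ell}u\rangle|\le2\sqrt2\,(20\ell/d)^{\ell/40}+(ed/s)^s\kappa_\ell(A)^\ell\le\big(C(\ell/d)^{1/40}\big)^\ell .$$
This is at most $(\ell/d)^{\ell/50}$ when $\varepsilon$ is small. Finally, $\mathbb E\pi_\lambda(W_i)$ is the projection onto invariant tensors, and the remaining factors of $\mathbb E\pi_\lambda(Q_{\rm low})$ are contractions. ∎

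### 7.4 Higher degrees

**Proof of Lemma 4.5.** *Step 1: Complex rotations.* Let $g$ be a complex matrix with $g^\top g=I$. Gram–Schmidt turns $gz_1,\dots,gz_k$ into a null frame, and changes each initial wedge product only by a scalar. So $g^{\otimes\ell}v$ is a multiple of a coherent state. Hadamard's inequality and $x\le e^{(x^2-1)/2}$ give
$$\|g^{\otimes\ell}v\|_{\rm at}\le\|g^{\otimes\ell}v\|\le\prod_j\|gz_j\|^{\lambda_j}\le\exp\big(\tfrac12\operatorname{tr}((g^*g-I)\rho)\big).\tag{7}$$

Write the rotation of pair $a$ as $e^{i\theta_aJ}$, where $J=\begin{pmatrix}0&-i\\ i&0\end{pmatrix}$. Let $\rho_a$ be the corresponding $2\times2$ block of $\rho$, and put $n_a=\operatorname{tr}\rho_a$ and $w_a=\operatorname{tr}(J\rho_a)$. Then $\sum_an_a=\ell$, and $|w_a|$ is twice the modulus of the entry of $\Omega$ at pair $a$.

Since $\rho\bar\rho=0$, the real and imaginary parts of $\rho$ have equal Frobenius norm. Thus $\|\Omega\|_F^2=\frac12\sum_j\lambda_j^2\ge\ell^2/(2k)$. By goodness and Markov's inequality, at least $\gamma d/2$ pairs satisfy
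$$|w_a|\ge w:=\frac{\gamma\ell}{\sqrt k\,d},\qquad n_a\le\frac{2\ell}{\gamma d}.$$
Call these pairs *selected*.

*Step 2: Moving the contour.* Fix $0<u\le\gamma^2/(8\sqrt k)$, and let $[-\vartheta,\vartheta]$ be the range of the angles. In both cases their density is a polynomial on this interval, so the integrand defining $\mathbb E\pi_\lambda(T)v$ is entire. By Cauchy's theorem, for each selected pair we may integrate instead along
$$\zeta_a=\theta_a+i\operatorname{sign}(w_a)\,u\psi_a,\qquad\psi_a=1-|\theta_a|/\vartheta .$$
With $y=u\psi_a$, that pair contributes to the exponent in (7) the amount
$$\tfrac12\big(n_a(\cosh2y-1)-|w_a|\sinh2y\big)\le2n_ay^2-wy\le-x\psi_a,\qquad x:=uw/2 .$$
Other pairs contribute zero. The triangle inequality now bounds the atomic norm by a product of one-dimensional integrals, one for each selected pair.

*Case (a).* Here $\psi_a$ is uniform on $[0,1]$, and each integral is at most
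$$\sqrt{1+u^2/\vartheta_0^2}\;\frac{1-e^{-x}}x\le\frac{\sqrt{1+u^2/\vartheta_0^2}}{1+x/2}.$$
Take $u=\min(\gamma^2/8,\,\gamma\varepsilon\vartheta_0^2/4)/\sqrt k$. Since $\ell\ge\varepsilon d$, we have $u^2/\vartheta_0^2\le x/2$. The product is therefore at most $(1+x/2)^{-\gamma d/4}$. As $x$ is a constant multiple of $\ell/(kd)$, this is at most $e^{-cE_\ell}$.

*Case (b).* Take $u=\vartheta$. Then $|\vartheta\pm\zeta_a|\le\sqrt2(\vartheta\pm\theta_a)$ and $|d\zeta_a|=\sqrt2\,d\theta_a$, so the contour increases the weight by a factor of at most $2^{k+1}$. The density of $\psi_a$ is proportional to $\psi^k(2-\psi)^k$, and hence is at most $(k+1)2^k\psi^k$.

Each integral is therefore at most $(4(k+1)/x)^{k+1}$. The hypothesis on $\ell$ gives $4(k+1)/x\le(d/\ell)^{1/2}$. The product is at most $(d/\ell)^{k\gamma d/4}\le e^{-ckE_\ell}$. ∎

**Proof of Theorem 4.6.** Let $Z=\mathbb E\pi_\lambda(Q)$ for any random orthogonal $Q$. Its adjoint is a contraction in the atomic norm. Since $\|Z\|^2$ is the spectral radius of $Z^*Z$,
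$$\|Z\|^2\le\sup_{v\text{ coherent}}\|Zv\|_{\rm at}.\tag{8}$$
We also use the standard estimate
$$\log D_{\ell,k}\le kE_\ell+\ell\log(1+kd/\ell).\tag{9}$$
Put $L=256k^3/(\gamma\vartheta)^2$, with $\vartheta$ as in $Q_{\rm high}$, so that $k\le L\le(2k)^C$. Every factor of $\mathbb E\pi_\lambda(Q_*)$ is a contraction, so we may use different factors in different ranges of $\ell$.

*Range $\ell\le\varepsilon d$.* By (9), $\log D_{\ell,k}\le C\log(2k)\,\ell\log(d/\ell)$. The $R$ copies of $Q_{\rm low}$ suffice, by Lemma 4.4.

*Range $\varepsilon d\le\ell\le Ld$.* Given a coherent state, choose $j$ from Lemma 4.3(a) for its matrix $\Omega$. The product of the factors of $Q_{\rm mid}$ acting before the $j$th is within $16\vartheta_0$ of the identity in operator norm. It changes $\Omega$ by at most $\frac\alpha2\|\Omega\|_F$ in Frobenius norm.

Whatever those factors are, Lemma 4.3(b) therefore applies to the state that reaches $T_j$. Later factors are isometries of the atomic norm. Lemma 4.5(a) gives
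$$\|\mathbb E\pi_\lambda(Q_{\rm mid})v\|_{\rm at}\le t+(1-t)s,\qquad t=e^{-cd},\quad s=e^{-cE_\ell}.$$
For $t\le\frac14$ and $s\le1$, the right side is at most $\max(t,s)^{1/2}$. By (8),
$$\|\mathbb E\pi_\lambda(Q_{\rm mid})\|\le e^{-c\min(E_\ell,d)}.$$

If $\ell\le kd$, then $\ell\le2kE_\ell$ and $E_\ell\le d$. If $kd\le\ell\le Ld$, then $d/2\le E_\ell\le Cd\log(2k)$. In both cases (9) gives $\log D_{\ell,k}\le Ck\log(2k)\min(E_\ell,d)$. The $R$ copies of $Q_{\rm mid}$ suffice.

*Range $\ell\ge Ld$.* Put $\delta=\gamma^2/\sqrt k$. The skew-symmetric matrices of rank at most $2k$ and Frobenius norm $1$ have a $\delta/2$-net of size at most $\exp(Ckd\log(2k))$. This follows by writing each as $XY^\top$, with $X,Y\in\mathbb R^{d\times2k}$ of Frobenius norm at most $\sqrt{2k}$, and using the volume bound.

For each net point $\Omega_0$, choose $j$ by Lemma 4.3(a). The probability that no $\mathcal M_i$ is $2\gamma$-good for $B_j\Omega_0B_j^\top$ is at most $e^{-cdR}$. If the constant in $R$ is large, then with probability at least $0.999$ every net point has a good pair $(i,j)$. Assume this event, which does not depend on $\lambda$.

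Given a coherent state, choose a net point within $\delta/2$ of $\Omega/\|\Omega\|_F$, together with its pair $(i,j)$. Every partial product of the factors of $Q_{\rm high}$ is within $16R\vartheta=\delta/4$ of the identity. So the normalised matrix of the state reaching $T_{ij}$ differs from $B_j\Omega_0B_j^\top$ by a matrix $\Delta$ of rank at most $4k$, with $\|\Delta\|_F\le\delta$.

The moduli of the entries of $\Delta$ along a matching sum to at most half its nuclear norm, hence to at most $\sqrt k\,\delta=\gamma^2$. At most $\gamma d$ of them exceed $\gamma/d$. Thus $\mathcal M_i$ is $\gamma$-good for this state, for every value of the earlier angles.

Lemma 4.5(b) and (8) give $\|\mathbb E\pi_\lambda(Q_{\rm high})\|\le e^{-ckE_\ell}$. In this range (9) gives $\log D_{\ell,k}\le3kE_\ell$, which completes the proof. ∎

### 7.5 Exact sampling

**Proof of Theorem 3.4.** We use the law $f\nu$ from the proof of Theorem 3.2. Sampling $\nu$ takes expected time proportional to its gate count, since beta variates can be generated in uniformly bounded expected time (Devroye, 1986). It remains to implement the weight $f$.

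For a word $\mathbf l=(\ell_1,\dots,\ell_n)$ of positive integers, put
$$f_{\mathbf l}=(-1)^nP\big(h_{\ell_n}\cdots P(h_{\ell_2}P(h_{\ell_1}))\cdots\big),\qquad a_{\mathbf l}=\prod_ja_{\ell_j}.$$
Section 7.1 gives $f=1+\sum_{\mathbf l}f_{\mathbf l}$ and $|f_{\mathbf l}|\le a_{\mathbf l}$.

**Algorithm 2: Sampling from $f\nu$**

1. Draw $g\sim\nu$, and draw $n\ge1$ with probability $3\cdot4^{-n}$.
2. Draw $\ell_1,\dots,\ell_n$ independently, with probabilities $1/(\ell(\ell+1))$.
3. With probability $\prod_j4\ell_j(\ell_j+1)a_{\ell_j}$, set $\xi=f_{\mathbf l}(g)/a_{\mathbf l}$. Otherwise set $\xi=0$.
4. Return $g$ with probability $(3+\xi)/4$. Otherwise restart.

Step 3 is well defined by (2), and a given word is evaluated with probability $3a_{\mathbf l}$. Hence $\mathbb E[\xi\mid g]=3(f(g)-1)$, so $g$ is accepted with probability $3f(g)/4$. The output has law $f\nu$, and the expected number of trials is $4/3$. Each $a_\ell$ takes $O(kd)$ operations to compute.

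Evaluating $f_{\mathbf l}(g)$ requires only finite-dimensional linear algebra:

- Each $V_\lambda$ is generated from its highest-weight polynomial under the Lie algebra, inside a space of dimension $D_{\ell,2k}$.
- The matrix $\hat\nu(\lambda)$ is a product over the independent factors of the circuit. Averaging an angle applies an explicit function to a generator with integer spectrum in $[-\ell,\ell]$. Averaging a signed permutation projects onto the vectors fixed by that group's generators. Averaging a matching does the same for the permutation group acting on $\operatorname{End}(V_\lambda)$.
- Multiplying matrix coefficients tensors the representations. Applying $P$ projects onto the subrepresentation generated by the $O(d-k)$-fixed vectors.

All matrices involved have size polynomial in $\prod_jD_{\ell_j,2k}$, and each $D_{\ell_j,2k}$ is at least $d$. Once $d_0\ge q$, the evaluation cost is therefore at most $\prod_jD_{\ell_j,2k}^{C_1}$, where the integer $C_1$ does not depend on $q$. Choose $q=C_1+5$. The expected evaluation cost per trial is then at most
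$$3\sum_{n\ge1}\Big(\sum_{\ell\ge1}D_{\ell,2k}^{-3}\Big)^n\le1 .$$
Clipping $\xi$ to $[-1,1]$ changes nothing for a valid table, and preserves the time bound for an invalid one.

To prepare the table, make the random choices in Lemma 4.2 (in dimensions $d$ and $d/2$), Lemma 4.3(a) and Theorem 4.6. For each of the two block sizes, recursively prepare two independent tables with $k=1$, and let each $U_i$ be the product of one draw from each. Both tables of a given size are invalid with probability at most $10^{-4}$.

The total failure probability is at most $4\cdot10^{-3}+2\cdot10^{-4}<0.01$. The expected preparation and sampling times satisfy recursion (1), with a larger $C'$, and so obey the stated bound. ∎
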